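# Beyond the Stability Threshold, Langevin Gradient Descent with Convex Regularizers Is Bayes Optimal for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Rongali, Ray and Póczos show that Langevin Gradient Descent (LGD) with a tuned, strongly convex regularizer approaches the Bayes risk of regression when the task prior is strongly log-concave. They leave multi-modal priors open. We show that the same algorithm, under the same assumptions on the regularizer, approaches the Bayes risk of linear regression for every prior with a finite second moment. If $\beta$ is the smoothness of the training objective, a learning rate of at most $(2+\gamma)/\beta$ suffices, for any $\gamma>0$. Our regularizer keeps the iterates near a periodic orbit, along which 16 steps of LGD simulate one Langevin step on an arbitrary smooth, non-convex potential.

The constant 2 is exact. For a two-point prior and $n$ samples, every configuration with learning rate at most $2/\beta$ has risk $\Omega(n^{-2})$, while the Bayes risk is $e^{-\Omega(n)}$. There is also an exponential gap in few-shot learning. On one-sparse tasks in dimension $d$, our configurations need $O(\log d)$ samples per task. Every configuration that approximates the posterior mean of its own convex regularizer needs $\Omega(\sqrt d)$.

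## 1 Introduction

Tuning hyperparameters on past tasks can do no better than the best configuration of the algorithm being tuned. A generalization bound compares the tuned algorithm with that configuration. How good that configuration is remains a separate question.

Goyal et al. (2026) answer it for Langevin Gradient Descent in one important case. LGD adds Gaussian noise to gradient descent on a regularized loss and averages the resulting predictions. If the regularizer is the negative log-density of the task prior and the learning rate is small, the iterates sample the posterior, and their average is close to the Bayes estimator. Since the regularizer must be strongly convex, this argument covers only strongly log-concave priors. The authors propose extending the algorithm to multi-modal priors as future work.

In this work we show that, for regression, the algorithm needs no extension. Its best configuration is asymptotically Bayes optimal for essentially every prior. The configurations that achieve this do not sample from the distribution defined by their regularizer. Their iterates oscillate with large amplitude, and the Bayes estimator appears only in the average.

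Sections 2 and 3 give background and notation. Section 4 presents the construction, and Section 5 proves the lower bounds.

### 1.1 Summary of Contributions and Technical Novelty

1. **Simulation of non-convex sampling.** Theorem 4.2 turns any smooth prior into a strongly convex regularizer, independent of the task, for which LGD simulates the Langevin algorithm on the true posterior. Simulated time passes four times more slowly, and the error bound is polynomial. The main device is an explicit 16-cycle of a nearly nonexpansive map. Reflections along the cycle are arranged so that the data, the noise and the output all receive the correct weights.

2. **Bayes optimality for every prior.** Theorem 4.3 removes log-concavity, smoothness and even the existence of a density from the regression guarantee of Goyal et al. (2026).

3. **An exact threshold.** The construction needs only $\eta\beta\le2+\gamma$, where $\eta$ is the learning rate. Theorem 5.1 shows that $\eta\beta\le2$ is insufficient, whatever the convex regularizer, burn-in and averaging window.

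4. **A tight few-shot lower bound for samplers.** Theorem 5.2 shows that with $o(\sqrt d)$ Gaussian inputs, the posterior mean under any log-concave prior does asymptotically no better than predicting zero on isotropic unit-norm tasks. The prior may be asymmetric, non-separable and arbitrarily diffuse. The order $\sqrt d$ is attained on one-sparse tasks, where our construction needs only $O(\log d)$ samples.

### 1.2 Related Work

The closest work is Goyal et al. (2026), whose analysis uses the sampling bounds of Durmus and Moulines (2019) at learning rates below $1/\beta$. For minimizers of convex objectives, Celentano and Montanari (2022) and Tan, Yang and Rush (2026) identify log-concavity of a smoothed prior as the condition for matching Bayesian message passing. Our construction shows that this barrier does not apply to averaged iterates.

Castillo, Schmidt-Hieber and van der Vaart (2015) show that the Laplace prior gives a suboptimal posterior for sparse vectors. Dalalyan, Grappin and Paris (2018) study its mean and recover optimal rates by lowering the temperature. These results concern one family of priors. Moreover, a lower bound on the spread of a posterior does not bound the error of its mean. Theorem 5.2 bounds that error directly, for all log-concave priors.

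Several ingredients have precedents. Lessard, Recht and Packard (2016) and Goujaud, Taylor and Dieuleveut (2023) use cycles on strongly convex functions as counterexamples for momentum methods. Cohen et al. (2021) and Damian, Nichani and Lee (2023) study oscillation near the learning rate $2/\beta$. Our cycle has the classical period-doubling structure (Collet and Eckmann, 1980), and altering slow dynamics through fast oscillation is the idea of vibrational control (Meerkov, 1980). We compare chains by relative entropy as in Dalalyan (2017), and absorb errors into later noise as in Feldman et al. (2018).

## 2 Background

### 2.1 Langevin Algorithms

For a potential $V$, the Langevin diffusion is $dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t$. The Unadjusted Langevin Algorithm (ULA) with step $h$ is
$$U_{l+1}=U_l-h\nabla V(U_l)+\sqrt{2h}\,\zeta_l,$$
with independent standard Gaussian $\zeta_l$. Both start at $0$.

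**Fact 2.1** (Khasminskii, 2012; Kloeden and Platen, 1992). *Suppose $\nabla V$ is Lipschitz and $e^{-V}$ is proportional to a probability density with a finite mean. Then $\frac1\tau\int_0^\tau Y_t\,dt$ converges almost surely to that mean as $\tau\to\infty$. For fixed $\tau$, ULA with step $\tau/N$, driven by the same Brownian motion, satisfies $\max_{l\le N}\|U_l-Y_{l\tau/N}\|\to0$ in probability as $N\to\infty$.*

### 2.2 Log-Concave Functions

Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973). We also use the following.

**Fact 2.2** (Lovász and Vempala, 2007, Section 5). *Let a real random variable $S$ have a log-concave density $g$ and variance $\sigma^2$. Then:*

- *(a) $\Pr(S\ge\mathbb ES)\ge1/e$ and $g\le1/\sigma$.*
- *(b) If $\mathbb ES^2\le A^2$, then $\Pr(S\ge s)\le e^{1-s/A}$ for all $s$.*
- *(c) $g(s)\ge\min\{\Pr(S\le s),\Pr(S\ge s)\}\cdot\max g$.*

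## 3 Problem Setting and Notation

A task has weights $w^*\sim\mathcal D_W$ in $\mathbb R^d$, inputs $X\in\mathbb R^{n\times d}$, and labels $y=Xw^*+z$ with $z\sim\mathcal N(0,I_n)$. The variables $w^*,X,z$ are independent. Write $H=X^\top X$.

Linear models are the natural scope of the regression theorem of Goyal et al. (2026). Indeed, if $(y-f(x;w))^2$ is convex in $w$ for every real $y$, letting $y\to\pm\infty$ shows that $f(x;\cdot)$ is affine.

A regularizer $R$ is *admissible* if it is twice continuously differentiable and strongly convex, with a Lipschitz gradient. A *configuration* $(R,\eta,B,b)$ may depend on the task distribution, but not on the task. Starting from $w_0=0$, LGD computes
$$w_{k+1}=w_k-\eta\big(Hw_k-X^\top y+\nabla R(w_k)\big)+\sqrt{2\eta}\,\xi_k,\qquad \hat w=\frac1b\sum_{k=B+1}^{B+b}w_k,$$
with independent standard Gaussian $\xi_k$. It predicts $X_v\hat w$ on validation inputs $X_v$.

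Let $\beta$ be the Lipschitz constant of the gradient of $\frac12\|y-Xw\|^2+R(w)$. We call the learning rate *stable* if $\eta\beta\le2$.

The Bayes estimator is $m^*=\mathbb E[w^*\mid X,y]$. For bounded validation inputs, the excess Bayes risk of LGD is at most a constant times $\mathbb E\|\hat w-m^*\|^2$. Our lower bounds hold even for the clipped risk
$$\mathcal R(\hat w)=\mathbb E\min\{\|\hat w-w^*\|^2,1\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma\in(0,1]$ in Section 4 and are absolute elsewhere.

## 4 Langevin Gradient Descent Beyond the Stability Threshold

Convexity of $R$ says only that the map $w\mapsto w-\eta\nabla R(w)$ has Jacobian at most $I$. Where this map is a reflection, $R$ has curvature $2/\eta$, so a non-convex term can be added there without destroying convexity. We will route the iterates periodically through such a region. Reflections also reverse the force exerted by the data, so they must be balanced. The next lemma does this.

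**Lemma 4.1.** *For every $\gamma\in(0,1]$ there are a multiple $K$ of 16, a number $\omega>0$, reals $c_k$, signs $s_k$, and a smooth bounded function $F:\mathbb R\to\mathbb R$ with the following properties.*

1. *We have $c_0=0$, $s_K=1$ and $s_{K+1}=-1$. The sequence $(c_k,s_k)$ has period 16 for $k\ge K$.*
2. *The intervals $[c_k-\omega,c_k+\omega]$, for $0\le k<K+16$, are disjoint.*
3. *We have $-1-\frac{3\gamma}4\le F'\le1$, and $F(c_k+t)=c_{k+1}+s_ks_{k+1}t$ for all $k\ge0$ and $|t|\le\omega$.*
4. *Summing over one period,*
$$\sum c_k=0,\qquad\sum c_ks_{k+1}=0,\qquad\sum s_k=8,\qquad\sum s_ks_{k+1}=4.\tag{1}$$

*Proof.* Let $q=1+\gamma/2$. Write $j\in\mathbb Z/16\mathbb Z$ in binary as $j_0+2j_1+4j_2+8j_3$. For a small $\lambda>0$, define
$$t_0(j)=(-1)^{j_0},\qquad t_i(j)=(-1)^{j_0+j_i}q^{j_{i-1}}\ \ (i=1,2,3),\qquad x_j=\sum_{i=0}^3\lambda^it_i(j).$$
Set $c_{K+j}=x_j$, periodically in $j\ge0$. Set $s_{K+j}=-1$ when $j\equiv1,4,10,11\pmod{16}$, and let all other signs be $+1$. For $0\le k\le K$, set
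$$c_k=x_0\,\frac{(-q)^k-1}{q^K-1}.$$

We first check (1). Each $t_i$ sums to zero over a period, so $\sum c_k=0$. At $j=0,3,9,10$, the functions $t_0,\dots,t_3$ take the values
$$(1,-1,-1,1),\qquad(1,q,-q,-1),\qquad(1,-q,-1,q),\qquad(1,-1,1,-1).$$
Hence $x_0+x_3+x_9+x_{10}=0$, which gives the second identity. A period contains four negative signs and six sign changes, which gives the last two.

Next we bound the slopes of the assignment $c_k\mapsto c_{k+1}$. Suppose the lowest digit in which $j$ and $j'$ differ is $i$. The same is then true of $j+1$ and $j'+1$, and $x_j-x_{j'}=2\lambda^it_i(j)+O(\lambda^{i+1})$. So the $x_j$ are distinct for small $\lambda$, and as $\lambda\to0$,
$$\frac{x_{j+1}-x_{j'+1}}{x_j-x_{j'}}\longrightarrow\frac{t_i(j+1)}{t_i(j)}\in\{-1,\,-q,\,1/q\}.$$
For $i\ge1$, these three values occur when digit $i-1$ stays fixed, changes to 1, or changes to 0, respectively. For $i=0$ the value is $-1$.

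Among $c_0,\dots,c_{K-1}$, all slopes equal $-q$. As $K\to\infty$ and $\lambda\to0$, the extreme points $c_{K-1}$ and $c_{K-2}$ of this set tend to $-1/q$ and $1/q^2$. The cycle points tend to $\pm1$, and their successors to $\mp1$. The slopes across the two gaps between these groups therefore tend to $0$ and $-q/(q+1)$.

For large $K$ and small $\lambda$, all slopes between neighboring nodes thus lie strictly between $-1-3\gamma/4$ and $1$. Prescribe $F$ on the intervals of radius $\omega$ as in property 3. For small $\omega$, the slopes across the remaining gaps still lie strictly in this range. We can therefore fill the gaps smoothly with $F'$ in the closed range, and make $F$ constant on the two far ends of the line. ∎

The next theorem uses this map to simulate ULA for a prior proportional to $e^{-W}$, with no convexity assumption on $W$.

**Theorem 4.2.** *Let $\Lambda,\rho\ge1$ and $\eta\le c/(\Lambda\rho)^2$. Let $W\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2W\|\le\Lambda$ and $\|\nabla W(0)\|\le\Lambda\rho$. There is an admissible $R$ with $\nabla^2R\succeq I$, depending only on $(W,\rho,\eta,\gamma)$, such that $\eta\beta\le2+\gamma$ on every task with $\|H\|\le\Lambda$.*

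*Fix such a task with $\|X^\top y\|\le\Lambda\rho$, and let $\epsilon\in(0,1]$ satisfy $\eta\le c\epsilon^2/d$. Let $(U_l)$ be ULA with step $4\eta$ for $V(u)=\frac12\|y-Xu\|^2+W(u)$. Let $\bar w_l=\frac1{16}\sum_{k=16l+1}^{16l+16}w_k$ be the block averages of LGD. For every $N>K/16$, the two chains can be coupled so that*
$$\Pr\Big(\max_{l\le N}\|U_l\|\le\rho\ \text{ and }\max_{K/16\le l<N}\|\bar w_l-U_l\|>\epsilon\Big)\le C\Lambda\sqrt{\eta d(\rho^2+\eta N)}+16Ne^{-c\epsilon^2/\eta}.$$

*Proof.* **The regularizer.** Fix a smooth cutoff $\chi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Let $M=6\rho/\omega$, and let $\mathbf 1$ be the all-ones vector. Put
$$\phi(u)=\chi(\|u\|/\rho)\Big(W(u)-W(0)-\tfrac12\|u\|^2\Big),\qquad\Phi(w)=-16\,\phi\Big(\frac{w-Mc_K\mathbf 1}2\Big).$$
Then $\|\nabla\Phi\|\le C\Lambda\rho$ and $\|\nabla^2\Phi\|\le C\Lambda$. With $F$ applied coordinatewise, define $R$ by
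$$\nabla R(w)=w+\frac{w-MF(w/M)}\eta+\nabla\Phi(w).$$

The Jacobian of the middle term is diagonal, with entries in $[0,(2+3\gamma/4)/\eta]$. On the support of $\Phi$, every coordinate of $w/M$ is within $\omega$ of $c_K$, so this Jacobian equals $2I/\eta$. Since $\eta\Lambda\le c$, we get $\nabla^2R\succeq I$ everywhere and $H+\nabla^2R\preceq(2+\gamma)I/\eta$. The LGD update becomes
$$w_{k+1}=MF(w_k/M)+\eta\big(X^\top y-(H+I)w_k-\nabla\Phi(w_k)\big)+\sqrt{2\eta}\,\xi_k.\tag{2}$$

**Moving coordinates.** Let $\Pi$ be the projection onto the ball of radius $2\rho$. Define
$$D_k(u)=\frac{s_{k+1}}2\big(X^\top y-(H+I)x-\nabla\Phi(x)\big),\quad\text{where }x=Mc_k\mathbf 1+2s_k\Pi u.$$
Each $D_k$ is $C\Lambda$-Lipschitz and has norm at most $C\Lambda\rho\sqrt d$. Let $u_0=0$ and
$$u_{k+1}=u_k+\eta D_k(u_k)+s_{k+1}\sqrt{\eta/2}\;\xi_k.$$
By (2), property 3 and induction,
$$w_k=Mc_k\mathbf 1+2s_ku_k\quad\text{provided }\|u_j\|\le2\rho\text{ for all }j<k.\tag{3}$$

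Within a period, $\Phi$ contributes to $D_k$ only when $k\equiv K\pmod{16}$. Its contribution there is $-4(\nabla W(\Pi u)-\Pi u)$. By (1), the sum over a period is
$$\sum D_k(u)=4X^\top y-4(H+I)\Pi u-4\big(\nabla W(\Pi u)-\Pi u\big)=-4\nabla V(\Pi u).\tag{4}$$

**Comparison with ULA.** Let $P(u)=u-4\eta\nabla V(\Pi u)$, which is 2-Lipschitz. The vectors $\zeta_l=\frac14\sum_{k=16l}^{16l+15}s_{k+1}\xi_k$ are independent standard Gaussians. Set $e_0=0$ and define $e_{l+1}$ by
$$u_{16(l+1)}=P(u_{16l})+\sqrt{8\eta}\,\zeta_l+e_{l+1}.$$
We always have $\|e_l\|\le C\eta\Lambda\rho\sqrt d$. When $16l\ge K$, equation (4) gives
$$e_{l+1}=\eta\sum_{k=16l}^{16l+15}\big(D_k(u_k)-D_k(u_{16l})\big).$$
Since $\eta\Lambda^2\rho^2\le1$, we have $\mathbb E\|u_k-u_{16l}\|^2\le C\eta d$ within a block. Hence $\mathbb E\|e_{l+1}\|^2\le C\eta^3\Lambda^2d$ for these $l$.

Put $v_l=u_{16l}-e_l$. Then
$$v_{l+1}=P(v_l+e_l)+\sqrt{8\eta}\,\zeta_l,$$
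and $e_l$ is determined before block $l$ begins. Let $\tilde U$ be the chain obtained by deleting $e_l$ from this recursion. The chain rule and convexity of relative entropy give
$$\mathrm{KL}\big((v_l)_{l\le N}\,\big\|\,(\tilde U_l)_{l\le N}\big)\le\sum_{l<N}\frac{4\,\mathbb E\|e_l\|^2}{16\eta}\le C\eta\Lambda^2d(\rho^2+\eta N).$$
By Pinsker's inequality, we can couple the two paths to agree except with probability $C\Lambda\sqrt{\eta d(\rho^2+\eta N)}$. Drive $U$ by the same noise as $\tilde U$. These two chains agree if $U$ stays in the ball of radius $\rho$.

Finally, for any small constant $c'$, Gaussian concentration gives $\max_{k<16N}\|\xi_k\|\le\sqrt d+c'\epsilon/\sqrt\eta$ except with probability $16Ne^{-c\epsilon^2/\eta}$. On this event, the assumptions on $\eta$ give $\|u_k-v_l\|\le\epsilon/2$ whenever $l<N$ and $16l\le k\le16l+16$. If also $v_l=U_l$ and $\|U_l\|\le\rho$ for all $l\le N$, then (3) holds throughout. By (1), for $l\ge K/16$,
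$$\bar w_l=v_l+\frac18\sum_{k=16l+1}^{16l+16}s_k(u_k-v_l),$$
which is within $\epsilon$ of $U_l$. ∎

For simulated time $\tau=4\eta N$, the leading error is of order $\Lambda\sqrt{\eta d(\rho^2+\tau)}$. The part involving $\tau$ has the same order as the discretization bound for ULA in Dalalyan (2017). If $W$ ranges over a family with $h$ parameters, the resulting regularizers have those parameters together with $\rho$ and $\eta$.

We now deduce the main result.

**Theorem 4.3.** *Let $\mathcal D_W$ be any prior with a finite second moment, and suppose $\|X\|$ is bounded. For every $\epsilon>0$ and $\gamma\in(0,1]$, there is a configuration with an admissible regularizer such that $\eta\beta\le2+\gamma$ on every task and*
$$\mathbb E\|\hat w-m^*\|^2\le\epsilon.$$

*Proof.* We make three approximations, each with arbitrarily small $L^2$ error.

**Smoothing the prior.** Let $\mathcal D_a$ be the prior conditioned on $\|w\|\le a$, and let $m_a$ be its posterior mean. On the event $\|w^*\|\le a$, the mean squared error of $m_a$ is at most that of $m^*$. Off that event, $\|m_a-w^*\|\le2\|w^*\|$. Therefore, as $a\to\infty$,
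$$\mathbb E\|m_a-m^*\|^2=\mathbb E\|m_a-w^*\|^2-\mathbb E\|m^*-w^*\|^2\le4\,\mathbb E\big[\|w^*\|^2;\|w^*\|>a\big]\to0.$$

Fix $a$. Let $e^{-W}$ be the density of $\mathcal D_a*\mathcal N(0,\sigma^2I)$, and let $\tilde m$ be its posterior mean. This mean is a mixture of the vectors $(I+\sigma^2H)^{-1}(v+\sigma^2X^\top y)$ with $\|v\|\le a$. Hence $\|\tilde m\|\le a+\sigma^2\|X^\top y\|$. As $\sigma\to0$, it converges to $m_a$ pointwise, and so in $L^2$.

Fix $\sigma$. Differentiating the convolution gives $\nabla W(u)=(u-g(u))/\sigma^2$, where $\|g\|\le a$ and $g$ is $(a/\sigma)^2$-Lipschitz.

**Averaging the diffusion.** Let $Y_t$ be the Langevin diffusion for $V(u)=\frac12\|y-Xu\|^2+W(u)$, and let $\bar Y_\tau$ be its average over $[0,\tau]$. By Fact 2.1, $\bar Y_\tau\to\tilde m$ almost surely. Variation of constants gives
$$\|Y_t\|\le a+\sigma^2\|X^\top y\|+\|G_t\|,$$
where $G$ is the Ornstein–Uhlenbeck process with drift matrix $H+\sigma^{-2}I$, started at zero. Its covariance is at most $\sigma^2I$. Thus $\|\bar Y_\tau\|^2$ is uniformly integrable, and the convergence holds in $L^2$.

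Fix $\tau$. The same bound shows that $S=\|X^\top y\|+\sup_{t\le\tau}\|Y_t\|$ is in $L^2$.

**Simulating the diffusion.** Fix $\Lambda\ge1$ bounding $\|H\|$, $\|\nabla^2W\|$ and $\|\nabla W(0)\|$. For $\rho\ge1$, use the regularizer of Theorem 4.2 with
$$\eta=\tau/(4N),\qquad B=K,\qquad b=16N-K.$$
For large $N$, equation (2) and the boundedness of $F$ give
$$\|w_{k+1}\|\le C\rho\sqrt d+\eta\|X^\top y\|+\tfrac12\|w_k\|+\sqrt{2\eta}\,\|\xi_k\|.$$
Consequently
$$\|\hat w\|\le C\rho\sqrt d+2\eta\|X^\top y\|+\sqrt\eta\,\Xi,\tag{5}$$
where $\Xi$ depends only on the noise and $\mathbb E\Xi^2\le Cd$.

Condition on $(X,y)$, and write $\|\cdot\|_*$ for the conditional $L^2$ norm. Theorem 4.2 and Fact 2.1 give couplings under which $(\hat w-\bar Y_\tau)1_{\{S<\rho\}}\to0$ in probability as $N\to\infty$. By (5), this convergence also holds in $\|\cdot\|_*$. Applying (5) on $\{S\ge\rho\}$ as well, we obtain
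$$\limsup_{N\to\infty}\|\hat w-m^*\|_*\le\|\bar Y_\tau-m^*\|_*+C\sqrt d\,\|S1_{\{S\ge\rho\}}\|_*.$$
Square and integrate over $(X,y)$, using the reverse Fatou lemma with the domination supplied by (5). The first term is small by the choice of $a,\sigma,\tau$. The second tends to zero as $\rho\to\infty$. ∎

**Remark 4.4** (On unbounded inputs). Conditioning on a bound for $\|X\|$ does not change $m^*$. For any input distribution, the theorem therefore holds on an event whose probability is as close to one as desired.

## 5 Lower Bounds

### 5.1 Stable Learning Rates

We first show that Theorem 4.3 fails at $\gamma=0$.

**Theorem 5.1.** *Let $d=1$ and $n\ge9$. Let every input equal 1, and let $w^*$ be uniform on $\{\pm1\}$. Then $\mathbb E|m^*-w^*|^2\le2e^{-n/2}$, but every configuration with a convex regularizer and $\eta\beta\le2$ has*
$$\mathcal R(\hat w)\ge c/n^2.$$

*Proof.* The data enter through the label average $\bar y\sim\mathcal N(w^*,1/n)$. The estimator $\operatorname{sign}(\bar y)$ gives the first claim.

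Run LGD with the same noise on two averages $\bar y<\bar y'$. Let $\Delta_k=(w_k'-w_k)/(\bar y'-\bar y)$ and $\theta=\eta n$, so $\theta\le2$. The objective is $n$-strongly convex and $\beta$-smooth. Therefore
$$\Delta_0=0,\qquad\Delta_{k+1}=a_k\Delta_k+\theta\quad\text{for some }a_k\in[-1,1-\theta].$$
If $\theta\le1$, the interval $[\theta-1,1]$ is invariant, so $\Delta_k\le1$. If $\theta>1$, the interval $[0,\theta]$ is invariant, so $\Delta_{k+1}+(\theta-1)\Delta_k\le\theta$. Summing this inequality over $B\le k<B+b$ gives
$$\frac1b\sum_{k=B+1}^{B+b}\Delta_k\le1+\frac1b.$$

Suppose first that $\theta\le1$ or $b\ge\sqrt n$. For every noise sequence and every $t\in[2/\sqrt n,3/\sqrt n]$, the output as a function of $\bar y$ satisfies
$$\hat w(1-t)-\hat w(-1+t)\le(1+n^{-1/2})(2-2t)\le2-t.$$
Thus at least one of $|\hat w(1-t)-1|$ and $|\hat w(-1+t)+1|$ is at least $1/\sqrt n$. A $\mathcal N(0,1/n)$ variable lies in this range of $t$ with constant probability, so $\mathcal R(\hat w)\ge c/n$.

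Otherwise $\eta>1/n$ and $b<\sqrt n$. The last update then adds to $\hat w$ an independent Gaussian of variance $2\eta/b^2>2/n^2$, so $\mathcal R(\hat w)\ge c/n^2$. ∎

On these tasks, risk $\epsilon$ requires $\Omega(\epsilon^{-1/2})$ samples at stable learning rates. With $\eta\beta\le2+\gamma$, Theorem 4.3 shows that $O(\log(1/\epsilon))$ samples suffice.

### 5.2 Few-Shot Learning with Sampling Configurations

Goyal et al. (2026) choose $\eta,B,b$ so that LGD approximates the posterior mean under the prior proportional to $e^{-R}$. The next theorem limits this approach for all convex regularizers at once.

**Theorem 5.2.** *Let $X$ have independent standard Gaussian entries. Suppose $\|w^*\|=1$ almost surely and $\mathbb E[w^*w^{*\top}]=I/d$. For every log-concave density $\pi$ on $\mathbb R^d$, the posterior mean $m$ computed with prior $\pi$ satisfies*
$$\mathcal R(m)\ge1-C\big(n/\sqrt d\,\big)^{1/13}.$$

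The proof balances two effects. If the posterior has second moment $Q$, its width in a typical direction is at most about $\sqrt{Q/d}$. But a large $Q$ also makes the posterior insensitive to the labels: the tilt caused by a unit signal has size at most about $n/\sqrt Q$. The product is $n/\sqrt d$, whatever the value of $Q$.

Let $\mu$ be the posterior under $\pi$, and let $Q=1+\int\|w\|^2d\mu$. For a unit vector $v$, define
$$Z(y,A)=\int_{|v^\top w|\le A}\pi(w)e^{-\|y-Xw\|^2/2}dw,\qquad Z(y)=Z(y,\infty).$$
The following two lemmas are proved in Appendix A.

**Lemma 5.3.** *Let $v$ be an independent copy of $w^*$, and let $\delta\in(0,1/2)$. Set $A=6\sqrt{Q/(\delta d)}$ and $\Gamma=C\log(1/\delta)$. Except with probability $C\sqrt\delta$, the condition $\|m\|\le2$ implies*
$$Z(y+u,A)\ge e^{-\Gamma}Z(y)\quad\text{for all }\|u\|\le c\delta\sqrt{Q/n}.$$

**Lemma 5.4.** *Let $p(a,t)$ be log-concave on $\mathbb R^2$, with $0<p(t):=\int p(a,t)\,da<\infty$ for all $t$. Let $\mathbb E_t$ denote expectation under the density $p(\cdot,t)/p(t)$. Suppose that $A,L>0$, $\Gamma\ge1$, and*
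$$\mathbb E_0a^2\le A^2,\qquad\int_{|a|\le A}p(a,\pm L)\,da\ge e^{-\Gamma}p(0),\qquad p(1+L)\ge e^{-\Gamma}p(1).$$
*Then $\mathbb E_1a-\mathbb E_0a\le CA\Gamma/L$.*

*Proof of Theorem 5.2.* Draw independent weights $w^1,w^2$. Form two tasks $y^i=Xw^i+z$ with the same $X$ and $z$, and let $\mu_i,m_i,Q_i$ be the corresponding quantities. For a large constant $C_0$, let $\epsilon=C_0\delta^{-3}n/\sqrt d$ and
$$E_i=\{\|m_i\|\le2,\ \langle m_i,w^i\rangle>\epsilon\}.$$
Given $(X,z)$, these events are independent and equally likely. Hence $\Pr(E_1)^2\le\Pr(E_1\cap E_2)$.

Apply Lemma 5.3 to each task, taking the other task's weights as $v$. By Markov's inequality, except with probability $C\delta$ we also have, for $j\ne i$,
$$\|y^2-y^1\|^2\le\frac{4n}\delta,\qquad\int\langle w^j,w\rangle^2d\mu_i\le\frac{Q_i}{\delta d},\qquad\langle w^j,m_i\rangle^2\le\frac{\|m_i\|^2}{\delta d}.$$

Suppose that all these statements and $E_1\cap E_2$ hold. By symmetry, assume $Q_1\le Q_2$. Let $p(a,t)$ be the marginal, in the coordinate $a=\langle w^2,w\rangle$, of
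$$\pi(w)\exp\big(-\tfrac12\|y^1+t(y^2-y^1)-Xw\|^2\big).$$
It is jointly log-concave by Prékopa's theorem. It satisfies the hypotheses of Lemma 5.4 with $A=6\sqrt{Q_1/(\delta d)}$ and $L=c\delta^{3/2}\sqrt{Q_1}/n$, where the third hypothesis uses $Q_1\le Q_2$. Hence
$$\langle m_2,w^2\rangle\le\frac2{\sqrt{\delta d}}+\frac{C\log(1/\delta)}{\delta^2}\cdot\frac n{\sqrt d}\le\epsilon,$$
which contradicts $E_2$. Therefore $\Pr(E_1)\le C\delta^{1/4}$.

Outside $E_1$, we have $\|m_1-w^1\|\ge1-\epsilon$. So $\mathcal R(m)\ge1-2\epsilon-C\delta^{1/4}$. Choose $\delta=(n/\sqrt d)^{4/13}$. If this is at least $1/2$, the claimed bound is trivial. ∎

If $\|\hat w-m\|\le\epsilon$ with probability $1-\epsilon$, then $\mathcal R(\hat w)\ge\mathcal R(m)-3\epsilon$. The theorem thus applies to every configuration that accurately approximates its own posterior mean. We now show that the bound is tight and that our construction beats it exponentially.

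**Theorem 5.5.** *Let $X$ be standard Gaussian, let $w^*$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and fix $\epsilon\in(0,1/4)$.*

1. *For $n\ge C_\epsilon\sqrt d$, the posterior mean under a suitable Laplace prior has clipped risk at most $2\epsilon$.*
2. *For $n\ge C\log(d/\epsilon)$, some LGD configuration with an admissible regularizer has clipped risk at most $\epsilon$.*

*Proof.* For the first part, let $\varphi(s)=\log(1+s)-s/(1+s)$, which is positive and increasing for $s>0$. Set $\theta=\varphi(\epsilon)/9$ and $\pi(w)\propto e^{-\theta n\|w\|_1}$. Suppose $n^2\ge2d/\theta^3$. With probability tending to one as $n\to\infty$, uniformly in $d$, we have $\|X\|_F^2\le2nd$ and $\|z\|^2\le(1+\theta)n$.

Since $\pi(w^*+u)\ge e^{-\theta n}\pi(u)$, Jensen's inequality then gives
$$e^{\|z\|^2/2}Z(y)\ge\exp\big(-\theta n-\|X\|_F^2/(\theta n)^2\big)\ge e^{-2\theta n}.$$
On the other hand, for $s=\|w-w^*\|^2\ge\epsilon$,
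$$\mathbb E_X\,e^{\|z\|^2/2-\|y-Xw\|^2/2}=(1+s)^{-n/2}\exp\Big(\frac{s\|z\|^2}{2(1+s)}\Big)\le e^{-4\theta n}.$$
By Markov's inequality, the posterior mass of $\{\|w-w^*\|^2\ge\epsilon\}$ is at most $e^{-\theta n}$, except with additional probability $e^{-\theta n}$. Once this mass is below $1/e$, Fact 2.2(a) in the direction $m-w^*$ gives $\|m-w^*\|^2\le\epsilon$.

For the second part, Bernstein's inequality shows that $w^*$ maximizes $w^\top X^\top y$ over the $2d$ candidates except with probability $Cde^{-cn}$. Thus $\mathbb E\|m^*-w^*\|^2\le Cde^{-cn}$. Now apply Theorem 4.3 and Remark 4.4. ∎

## 6 Discussion and Future Work

In linear regression, strong convexity of the regularizer does not limit the risk that tuned LGD can reach. A stable learning rate does, and the change occurs exactly at $\eta\beta=2$. Restricting a hyperparameter search to stable rates, or to configurations that sample their own posterior, can cost exponentially many more samples per task.

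These results concern the best configuration. They do not show that gradient-based tuning finds it, or bound the number of tasks needed to learn an arbitrary prior. The number of iterations in Theorem 4.3 depends on the mixing time of the simulated diffusion, which can be very large for multi-modal posteriors.

Two questions remain open. The first is whether the $\sqrt d$ bound holds for all stable configurations, including biased or early-stopped ones. The second concerns classification, where LGD averages probabilities and the large oscillations in our construction do not cancel.

## Appendix A: Lemmas for the Few-Shot Lower Bound

We begin with a bound on the predictive density of one observation.

**Lemma A.1.** *Let $\mu$ be a log-concave distribution with mean $m$, and let $\mathcal K$ be convex with $\mu(\mathcal K)\ge7/8$. For $x\in\mathbb R^d$, put $\sigma^2=\operatorname{Var}_\mu(x^\top w)$ and $g(s)=\int_{\mathcal K}e^{-(s-x^\top w)^2/2}d\mu$. If $h\ge0$ and $|s-x^\top m|\le\sigma/10+h$, then $g(s)\ge e^{-h^2}\max g/64$.*

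*Proof.* Let $S$ be $x^\top w$ plus an independent standard Gaussian, where $w\sim\mu$. Suppose $|s_0-x^\top m|\le\sigma/10$. By Fact 2.2(a), both tails of $S$ at $s_0$ have mass at least $1/e-1/10>1/4$. After conditioning on $w\in\mathcal K$, both have mass at least $1/8$. The conditional density is log-concave and proportional to $g$. So Fact 2.2(c) gives $g(s_0)\ge\max g/8$.

The function $\psi=\log(\max g/g)$ is nonnegative, and $\psi''\le1$ because $g$ is a Gaussian convolution. Hence $(\psi')^2\le2\psi$, so $\sqrt\psi$ is $2^{-1/2}$-Lipschitz. Choosing $s_0$ within $h$ of $s$ gives $\psi(s)\le2\log8+h^2$. ∎

*Proof of Lemma 5.3.* Call a unit vector $e\in\mathbb R^n$ *bad* if $\|m\|\le2$ and
$$\min_\pm Z\big(y\pm\tfrac1{20}\delta\sqrt Q\,e,\ A\big)<e^{-\Gamma}Z(y).$$
We first show that $e_1$ is bad with probability at most $C\sqrt\delta$.

Keep $w^*$, $v$ and observations $2,\dots,n$. Replace the first observation $(x,y_1)$ by a fresh one $(x',y_1')$, and use primes for the resulting task. The two tasks are conditionally independent and identically distributed. It therefore suffices to show that $e_1$ is bad for both with probability at most $C\delta$.

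Let $\Sigma,\Sigma'$ be the posterior covariances, and let $h=1+C\sqrt{\log(1/\delta)}$. Except with probability $C\delta$, the conditions $\|m\|,\|m'\|\le2$ imply
$$|y_1-x^\top m'|\le h-1,\qquad x^\top\Sigma'x\ge\delta^2\operatorname{tr}\Sigma',\qquad\int(v^\top w)^2d\mu\le\frac Q{\delta d},\tag{6}$$
together with the same statements with the tasks exchanged. The reasons are as follows.

- Given $w^*$ and the primed task, $y_1-x^\top m'$ is a centered Gaussian of variance at most 10.
- For $\lambda>0$, $\mathbb E_xe^{-\lambda x^\top\Sigma'x}\le(2\lambda\operatorname{tr}\Sigma')^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2\delta^2\operatorname{tr}\Sigma')$.
- The last statement is Markov's inequality over $v$.

Assume these bounds and, by symmetry, $Q\le Q'$. The slab $\mathcal K=\{|v^\top w|\le A'/2\}$ has mass at least $8/9$ under both posteriors. Let $\nu$ be $\pi$ times the likelihood of observations $2,\dots,n$. Define the log-concave function
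$$g(s,s')=\int_{\mathcal K}e^{-(s-x^\top w)^2/2-(s'-x'^\top w)^2/2}\,d\nu.$$

Put $t=\delta\sqrt{Q'}/10$ and $\kappa=e^{-h^2}/64$. Since $Q'\le5+\operatorname{tr}\Sigma'$, we have $t\le1+\sqrt{x^\top\Sigma'x}/10$. Apply Lemma A.1 first to $(\mu',x)$ and then to $(\mu,x')$. For every $s'$, this gives
$$g(y_1\pm t,y_1')\ge\kappa\,g(y_1,y_1')\ge\kappa^2g(y_1,s').$$
By log-concavity, $g\big(y_1\pm t/2,(y_1'+s')/2\big)\ge\kappa\,g(y_1,s')$. Integrating over $s'$ yields
$$Z\big(y\pm\tfrac t2e_1,A'/2\big)\ge\tfrac\kappa2Z(y,A'/2)\ge\tfrac\kappa4Z(y).$$

By (6), we also have $Z(y,A/2)\ge\frac89Z(y)$. The function $Z(\cdot,\cdot)$ is jointly log-concave. Interpolate between these two bounds with weight $\sqrt{Q/Q'}$ on the first. The resulting label shift is $\delta\sqrt Q/20$, and the slab half-width is at most $A$. So $e_1$ is not bad for the unprimed task once $\Gamma\ge\log(4/\kappa)$. This proves the bound for $e_1$.

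The distribution of $(X,y)$ is invariant under orthogonal transformations of $\mathbb R^n$, and these leave the posterior unchanged. The same bound therefore holds for every fixed direction. By Markov's inequality, except with probability $C\sqrt\delta$, at most half of all directions are bad.

In that case, if $\|m\|\le2$, the symmetric convex set
$$\Big\{u:\min_\pm Z(y\pm u,A)\ge e^{-\Gamma}Z(y)\Big\}$$
contains half of the sphere of radius $r=\delta\sqrt Q/20$. If it omits a point $u_0$, then by separation it lies in a slab of half-width $\|u_0\|$. Such a slab contains at most a fraction $C\sqrt n\,\|u_0\|/r$ of that sphere. Hence $\|u_0\|\ge cr/\sqrt n$. ∎

*Proof of Lemma 5.4.* Put $J=\Gamma/L$, so that $1/L\le J$. The function $\log p(t)$ is concave. Its average slope is at most $J$ on $[-L,0]$ and at least $-J$ on $[1,1+L]$. Thus $e^{-J}\le p(1)/p(0)\le e^J$.

The function $(s,t)\mapsto\int_{a\ge s}p(a,t)\,da$ is log-concave. Interpolating between $(s,1)$ and $(-A,-L)$, with weights $L/(1+L)$ and $1/(1+L)$, gives
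$$\Pr{}_1(a\ge s)\le e^{2J}\,\Pr{}_0\Big(a\ge\frac{Ls-A}{1+L}\Big)^{1+1/L}.\tag{7}$$

If $J\ge1$, Fact 2.2(b) bounds the right side by $e^{5J-s/A}$. Hence $\mathbb E_1a\le(5J+1)A$. Since $\mathbb E_0a\ge-A$, the claim follows.

Suppose $J<1$, so that $L>1$. Write $a_+$ and $a_-$ for the positive and negative parts of $a$. Dropping the exponent in (7) and integrating over $s>0$ gives
$$\mathbb E_1a_+\le e^{2J}\big((1+J)\mathbb E_0a_++AJ\big).$$

Next use the log-concavity of $(s,t)\mapsto\int_{-a\ge s}p(a,t)\,da$. Interpolating between $(s,0)$ and $(-A,L)$, with weights $1-1/L$ and $1/L$, gives
$$\Pr{}_1\big(-a\ge(1-1/L)s-A/L\big)\ge e^{-2J}\,\Pr{}_0(-a\ge s).$$
Integrating over $s>0$ yields
$$\mathbb E_1a_-\ge(1-J)e^{-2J}\,\mathbb E_0a_--AJ.$$
Subtracting the two bounds and using $\mathbb E_0|a|\le A$ gives $\mathbb E_1a-\mathbb E_0a\le CAJ$. ∎
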